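# Finite-difference reinforcement learning for one-sided Lipschitz dynamics with an optimal number of trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper extends Munos's convergence theorem for finite-difference reinforcement learning to bounded one-sided Lipschitz dynamics, which may be discontinuous. The problem is a deterministic, discounted exit-time problem on a bounded domain of $\mathbb R^d$, with finitely many controls and exact observations. The running reinforcement and the value function are assumed to have a concave modulus of continuity $\omega$, up to the boundary. First, we show that a direct learning rule on a grid of step $\delta$ reaches a uniform error $O(\omega(\sqrt\delta))$. Then we show that, if the domain is smooth or convex and the learner chooses its starting points, $O(\delta^{-d/2})$ short trajectories give the same accuracy. This is the square root of the number of cells. The resulting error with $N$ trajectories, $O(\omega(N^{-1/d}))$, is minimax optimal up to a constant factor. For $d\ge2$, short trajectories started from the nodes of a regular grid cannot attain this rate.

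## 1 INTRODUCTION

This paper studies Reinforcement Learning (RL) of the *value function* (VF) of a deterministic control problem in continuous time and space. Munos [14, Theorem 3] states that a Finite-Differences (FD) rule driven by observed cell crossings converges uniformly to the VF as the grid is refined. That theorem requires smooth data and infinitely many visits to every cell, and gives no rate. The theory is developed further, for Lipschitz dynamics, in [15, 16]. Error bounds for discretized Q-learning of diffusions are given in [1].

When the model is known, the order $\sqrt\delta$ is classical for monotone schemes [4]; see [3] for a recent sharpness example in discounted control. The same order is known for *one-sided Lipschitz* dynamics, both for Euler's method [7] and for upwind transport [6]. This class includes dry friction and sliding motion, whose identification from data is studied in [17]. The velocity may then jump inside a cell, so one crossing need not approximate the dynamics at the center.

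We improve the theorem of [14] in three ways, for modified algorithms and for problems whose VF is continuous up to the boundary.

* The dynamics need only be bounded and one-sided Lipschitz, and the error is bounded explicitly after finitely many updates.
* On smooth or convex domains, with chosen starting points, infinitely many visits to about $\delta^{-d}$ cells are replaced by $O(\delta^{-d/2})$ short trajectories in total.
* The resulting rate is optimal among all learning algorithms, with no logarithmic loss.

The last two points are the main contribution, and to our knowledge they are new. Our lower bound uses only Lipschitz dynamics. Thus discontinuities of unknown location and shape, within the one-sided Lipschitz class, cost only a constant factor in the number of trajectories.

*Section 2* sets out the control problem. *Section 3* discusses the VF and the observations. *Section 4* proves that the FD scheme needs only one-sided information on velocities. *Section 5* constructs the exploration procedure. *Section 6* gives the learning algorithms, the main theorem and the lower bounds.

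## 2 OPTIMAL CONTROL PROBLEMS WITH DISCONTINUOUS DYNAMICS

Let $O\subset\mathbb R^d$ be nonempty, bounded and open, and let $U$ be a finite set of controls. Let $0<\gamma<1$ be the discount factor and $\lambda=\ln(1/\gamma)$. The Euclidean norm is written $|\cdot|$.

**(H1)** There are $M,L>0$ such that, for all $x,x'\in O$ and $v\in U$,
$$|f(x,v)|\le M,\qquad \langle x-x',f(x,v)-f(x',v)\rangle\le L|x-x'|^2 .$$

Every bounded Lipschitz dynamics satisfies (H1). So does the friction model $\dot x_1=x_2$, $\dot x_2=a(x,v)-\operatorname{sign}x_2$, with $a$ Lipschitz.

As usual for discontinuous equations [10], we convexify the dynamics:
$$F(x,v)=\bigcap_{h>0}\overline{\operatorname{conv}}\,f(O\cap B(x,h),v).$$
This set contains $f(x,v)$, and reduces to it at points of continuity. Taking convex combinations and limits in (H1) gives
$$|w|\le M,\qquad \langle x-x',w-w'\rangle\le L|x-x'|^2\qquad\text{for } w\in F(x,v),\ w'\in F(x',v). \tag{1}$$

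A *trajectory* for a measurable control $u(\cdot)$ is an absolutely continuous solution of $\dot x(t)\in F(x(t),u(t))$, stopped at the first time $\tau\le\infty$ at which it reaches $\partial O$. The right-hand side is bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. A trajectory therefore exists from every initial state [5, §5]. By (1) and Gronwall's lemma, two trajectories with the same control satisfy
$$|x(t)-x'(t)|\le e^{Lt}|x(0)-x'(0)| \tag{2}$$
until one of them stops. In particular, trajectories are unique.

Given a bounded *running reinforcement* $r$ and a bounded *terminal reinforcement* $R$, the functional to be maximized is
$$J(x;u(\cdot))=\int_0^\tau e^{-\lambda t}r(x(t),u(t))\,dt+e^{-\lambda\tau}R(x(\tau)).$$
The last term is zero if $\tau=\infty$.

## 3 THE REINFORCEMENT LEARNING SETTING

The VF is $V(x)=\sup_{u(\cdot)}J(x;u(\cdot))$, with $V=R$ on $\partial O$. Concatenation of controls gives the Dynamic Programming (DP) principle
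$$V(x)=\sup_{u(\cdot)}\Big\{\int_0^{h\wedge\tau}e^{-\lambda t}r(x(t),u(t))\,dt+e^{-\lambda(h\wedge\tau)}V(x(h\wedge\tau))\Big\}. \tag{3}$$
In [14], trajectories stop on leaving $\overline O$. By the DP principle, that convention gives the same VF whenever its VF equals $R$ on $\partial O$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(ah)\le\max(1,a)\,\omega(h)$.

**(H2)** For some modulus $\omega$, we have $|V(x)-V(x')|\le\omega(|x-x'|)$ on $\overline O$, and $|r(x,v)-r(x',v)|\le\omega(|x-x'|)$ on $O$ for every $v$.

For uniformly continuous reinforcements, (H2) only asks that $V$ tend to $R$ at the boundary, as the next theorem shows. Without this property, no scheme that assigns the values of $R$ to the cells meeting $\partial O$ can converge uniformly on $O$.

**Theorem 1 (Continuity of the value function)** *Assume (H1). Let $\omega_0$ be a bounded modulus of continuity of every $r(\cdot,v)$, such that $|V(x)-R(p)|\le\omega_0(|x-p|)$ for $x\in\overline O$ and $p\in\partial O$. Then (H2) holds with*
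$$\omega(h)=(1+\lambda)\int_0^\infty e^{-\lambda t}\omega_0(e^{Lt}h)\,dt .$$
*In particular, $\omega(h)=O(h)$ if $\omega_0(h)=O(h)$ and $\lambda>L$.*

*Proof.* The function $\omega$ is a modulus, and $\omega\ge\omega_0$. Apply the same control from $x,x'\in O$. Let $h=|x-x'|$, and let $T$ be the smaller exit time. If $T<\infty$, one of the two states is on $\partial O$ at time $T$. The DP principle and (2) give
$$J(x;u(\cdot))-V(x')\le\int_0^Te^{-\lambda t}\omega_0(e^{Lt}h)\,dt+e^{-\lambda T}\omega_0(e^{LT}h).$$
The last term is at most $\lambda\int_T^\infty e^{-\lambda t}\omega_0(e^{Lt}h)\,dt$. Take the supremum over controls, then exchange $x$ and $x'$. ∎

For example, one can take $\omega_0(h)=O(h)$ if $R=0$, $r\le0$ is Lipschitz, and the boundary can be reached from each $x$ in time $O(\operatorname{dist}(x,\partial O))$.

The learner knows $O$, $U$, $\gamma$ and $R$, but not $f$, $r$ or $\omega$. Fix $0<\delta\le1$ and put
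$$\varepsilon=\sqrt\delta,\qquad \sigma=(8Ld+4M\sqrt d)\,\delta .$$
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d,O,M,L,\gamma$.

A *$v$-segment near* $p\in\overline O$ is a piece of trajectory, of finite positive duration and with constant control $v$, that stays within $\sqrt d\,\delta$ of $p$. The learner observes its mean velocity $g$, which is displacement divided by duration, and its mean running reinforcement $\hat r$. We call $(p,g)$ a *$v$-record*. Clearly $|g|\le M$, and under (H2)
$$|\hat r-r(x,v)|\le\omega(|x-p|+\sqrt d\,\delta)\qquad\text{for }x\in O. \tag{4}$$

A pair $(x,w)$, with $x\in\overline O$ and $|w|\le M$, is *consistent* with the record $(p,g)$ if
$$\langle x-p,w-g\rangle\le2L|x-p|^2+\sigma . \tag{5}$$

**Lemma 1** *Assume (H1). Every pair $(x,w)$ with $x\in O$ and $w\in F(x,v)$ is consistent with every $v$-record. Any two $v$-records are consistent with each other.*

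*Proof.* Let $a,a'\in O$ be within $\sqrt d\,\delta$ of $x$ and $p$ respectively. For $w\in F(a,v)$ and $w'\in F(a',v)$, (1) gives
$$\langle x-p,w-w'\rangle\le L\big(|x-p|+2\sqrt d\,\delta\big)^2+4M\sqrt d\,\delta\le2L|x-p|^2+\sigma .$$
Averaging over $(a',w')$ along one segment, with $a=x$, proves the first claim. Averaging also over $(a,w)$ along a segment near $x$ proves the second. ∎

## 4 FINITE DIFFERENCES WITH ONE-SIDED VELOCITY ESTIMATES

Consider the lattice $\delta\mathbb Z^d$ and the cubic cells centered at its nodes. The *interior* $\Sigma^\delta$ is the set of nodes $\xi\in O$ with $\operatorname{dist}(\xi,\partial O)>2\varepsilon$. Every other node is a *frontier* node, and permanently carries the value of $R$ at a nearest point of $\partial O$. Since $\delta\le\varepsilon$, the neighbors of interior nodes lie in $O$.

For a velocity $g$ and a reinforcement $\hat r$, write $g_i^\pm=\max(\pm g_i,0)$. The upwind FD operator (see [11, 14]) is
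$$H_{g,\hat r}W(\xi)=\frac1\delta\sum_{i=1}^d\Big[g_i^+\big(W(\xi+\delta e_i)-W(\xi)\big)+g_i^-\big(W(\xi-\delta e_i)-W(\xi)\big)\Big]-\lambda W(\xi)+\hat r .$$
Solving $H_{g,\hat r}W(\xi)=0$ for $W(\xi)$ leads to
$$T_{g,\hat r}W(\xi)=\frac{\delta\hat r+\sum_i\big[g_i^+W(\xi+\delta e_i)+g_i^-W(\xi-\delta e_i)\big]}{\lambda\delta+\|g\|_1}.$$
This is defined even if $g=0$. The difference $T_{g,\hat r}W(\xi)-W(\xi)$ has the sign of $H_{g,\hat r}W(\xi)$.

Start from $Q_0^\delta=0$, and put $V_n^\delta(\xi)=\max_vQ_n^\delta(\xi,v)$ on $\Sigma^\delta$. An *update* of $(\xi,v)\in\Sigma^\delta\times U$ with the data $(g,\hat r)$ changes one entry:
$$Q_{n+1}^\delta(\xi,v)=T_{g,\hat r}V_n^\delta(\xi). \tag{6}$$
Unlike the rule of [14], it uses a single velocity for all directions. A *sweep* is a block of consecutive updates in which every $(\xi,v)$ occurs. We extend $V_n^\delta$ to be constant on each cell.

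The data $(g,\hat r)$ are *$A$-accurate at* $(\xi,v)$ if $|g|\le M$, $|\hat r-r(\xi,v)|\le A\,\omega(\varepsilon)$, and
$$\langle x-\xi,w-g\rangle\le A\delta\qquad\text{whenever }|x-\xi|\le2\varepsilon,\ w\in F(x,v). \tag{7}$$
Condition (7) does not require $g$ to be close to $f(\xi,v)$.

**Theorem 2 (Stability of the Finite Differences scheme)** *Assume (H1) and (H2). Suppose that every update uses $A$-accurate data, which may change from one update to the next. Then, at any time after $k$ sweeps,*
$$\sup_{x\in O}|V_n^\delta(x)-V(x)|\le C\,\omega(\sqrt\delta)+\beta^k\|V\|_\infty,\qquad \beta=\frac{\sqrt d\,M}{\lambda\delta+\sqrt d\,M}, \tag{8}$$
*where $C$ also depends on $A$.*

*Proof.* We use quadratic penalization, as in [4]. Put $\mu=\omega(\varepsilon)$ and $q=\mu/\delta$. For $\xi\in O$, define
$$W^+(\xi)=\min_{x\in\overline O}\big[V(x)+q|x-\xi|^2\big],\qquad W^-(\xi)=\max_{x\in\overline O}\big[V(x)-q|x-\xi|^2\big].$$
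In either problem an optimal $x$ satisfies
$$\mu|x-\xi|^2/\varepsilon^2\le\omega(|x-\xi|)\le\mu\max(1,|x-\xi|/\varepsilon).$$
Hence $|x-\xi|\le\varepsilon$, and
$$V-\mu\le W^+\le V\le W^-\le V+\mu .$$
If $\xi\in\Sigma^\delta$, trajectories from such an $x$ stay within $2\varepsilon$ of $\xi$, and so in $O$, up to time $\varepsilon/M$. Put $B=3A+1+\sqrt d\,M$.

*Step 1: the upper barrier.* Let $\xi\in\Sigma^\delta$, let $x$ be a minimizer for $W^+(\xi)$, and let $(g,\hat r)$ be $A$-accurate at $(\xi,v)$. Follow the constant control $v$ from $x$ for a short time $h$. Minimality and (7) give
$$V(x(h))\ge V(x)-2q\int_0^h\langle x(t)-\xi,\dot x(t)\rangle\,dt\ge V(x)-2q\int_0^h\big[\langle x(t)-\xi,g\rangle+A\delta\big]dt .$$
Insert this in (3), divide by $h$ and let $h\to0$:
$$\lambda V(x)\ge r(x,v)+2q\langle\xi-x,g\rangle-2A\mu .$$
The function $V(x)+q|x-\cdot|^2$ lies above $W^+$ and equals it at $\xi$. Also $W^+(\xi)\ge V(x)$. Therefore
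$$H_{g,\hat r}W^+(\xi)\le2q\langle\xi-x,g\rangle+\mu\|g\|_1-\lambda V(x)+\hat r\le B\mu . \tag{9}$$

*Step 2: the lower barrier.* Let $x$ be a maximizer for $W^-(\xi)$. For each $v$, choose any $A$-accurate data $(g_v,\hat r_v)$ at $(\xi,v)$. For every control and small $h$, maximality and (7) give
$$V(x(h))\le V(x)+2q\int_0^h\big[\langle x(t)-\xi,g_{u(t)}\rangle+A\delta\big]dt .$$
Insert this in (3). Since $|x(t)-x|\le Mh$ for all controls, we may divide by $h$ and pass to the limit:
$$\lambda V(x)\le\max_v\big[r(x,v)+2q\langle x-\xi,g_v\rangle\big]+2A\mu .$$
The function $V(x)-q|x-\cdot|^2$ lies below $W^-$ and equals it at $\xi$. Also $W^-(\xi)\le V(x)$. Therefore
$$\max_vH_{g_v,\hat r_v}W^-(\xi)\ge\max_v\big[2q\langle x-\xi,g_v\rangle-\mu\|g_v\|_1-\lambda V(x)+\hat r_v\big]\ge-B\mu .$$
The data were chosen arbitrarily and separately for each $v$. So there is a control $v_\xi$ such that
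$$H_{g,\hat r}W^-(\xi)\ge-B\mu\qquad\text{for all }A\text{-accurate data at }(\xi,v_\xi). \tag{10}$$

*Step 3: the iteration.* Put $B'=\max(3,B/\lambda)$, $\overline W=W^++B'\mu$ and $\underline W=W^--B'\mu$. At a frontier node in $O$, the assigned value is within $2\mu$ of $V$, so it lies between $\underline W$ and $\overline W$. By (9), $T_{g,\hat r}\overline W(\xi)\le\overline W(\xi)$ for all accurate data. By (10), $T_{g,\hat r}\underline W(\xi)\ge\underline W(\xi)$ for all accurate data at $(\xi,v_\xi)$.

We conclude by the usual argument for asynchronous DP [2]. For $e\ge0$, consider the inequalities
$$Q_n^\delta(\xi,v)\le\overline W(\xi)+e,\qquad Q_n^\delta(\xi,v_\xi)\ge\underline W(\xi)-e\qquad(\xi\in\Sigma^\delta,\ v\in U).$$
They hold initially with $e=\|V\|_\infty$. They imply $\underline W-e\le V_n^\delta\le\overline W+e$ at all nodes in $O$. The weights in $T_{g,\hat r}$ are nonnegative, with sum at most $\beta$. Thus an update preserves the inequalities, and the updated entry satisfies them with $\beta e$ in place of $e$. Each sweep therefore multiplies $e$ by $\beta$.

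This proves (8) at interior nodes, and by (H2) on their cells. If $x\in O$ lies in a frontier cell, the value of that cell is $V(p)$ for some $p\in\partial O$ with $|x-p|\le2\varepsilon+\sqrt d\,\delta$. So (8) holds there too. ∎

## 5 ADAPTIVE EXPLORATION

We now obtain (7) at every interior node from only $O(\delta^{-d/2})$ segments per control. We need a condition on the domain, which holds for convex domains and for domains with $C^2$ boundary (it is the positive reach condition of [9]).

**(H3)** There is $\rho>0$ with the following property. If $y\notin\overline O$, $p$ is a nearest point of $\overline O$ to $y$, and $\nu=(y-p)/|y-p|$, then $\langle x-p,\nu\rangle\le|x-p|^2/(2\rho)$ for all $x\in\overline O$.

We regard $\rho$ as part of the description of $O$. In this section (H1) and (H3) hold, the learner knows $M$ and $L$, and the control $v$ is fixed. Put
$$\Lambda=8L+36M/\rho .$$

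The procedure refines a grid in the variable $x-w/(2\Lambda)$, where $x$ is a state and $w$ its velocity. This is Minty's parametrization of a monotone graph [13]; a similar device underlies Dudley's approximation of convex bodies [8]. The states corresponding to a given parameter are unknown, and we locate them by cutting planes, as is done for variational inequalities [12, 18]. Such a search normally takes logarithmically many steps. We will show that a bounded number suffices when it starts from the polytope found at the previous scale.

**Probes and cuts.** To *probe* $y\in\mathbb R^d$, let $p$ be a nearest point of $\overline O$ to $y$. Start the system at a point of $O$ within $\delta/2$ of $p$, and apply $v$ for a positive time of at most $\delta/(2M)$, stopping if it exits. This yields a record $(p,g)$.

Let $Z$ be a cube with center $z$ and half-diagonal $\eta$. Its *tolerance* is
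$$s=4(\Lambda\eta^2+\sigma).$$
Write $y-p=\theta\nu$, with $\theta=|y-p|$ and $|\nu|=1$. A probe made while treating $Z$ is *near* if $8M\theta\le s$, and *far* otherwise. Its *cut* is the affine function
$$\ell(x)=\begin{cases}\langle x-y,\ g+2\Lambda(z-y)\rangle&\text{if the probe is near,}\\[2pt] \langle x-y,\ g-18M\nu+2\Lambda(z-y)\rangle-16M\theta&\text{if it is far.}\end{cases}$$
In both cases $\ell(y)\le0$. For a far probe, $\ell(y)<-2s$.

**The procedure.** Fix a closed cube $Z_0$, independent of $\delta$, containing all points within $M/(2\Lambda)$ of $\overline O$. Each cube to be treated inherits a polytope $P\subset Z_0$. The first cube is $Z_0$, with $P=Z_0$.

To treat $Z$, set $K=K^\circ=P$ and repeat the following round.

1. If $K^\circ$ is empty, *discard* $Z$ and stop.
2. Choose a simplex $S\subset K$ of maximal volume, with vertices $a_0,\dots,a_d$ and centroid $\bar a$. Probe the points $y_j=(\bar a+a_j)/2$, obtaining cuts $\ell_0,\dots,\ell_d$.
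3. If $\ell_j\ge-2s$ on $S$ for all $j$, *accept* $Z$, put $K_Z=K$, and stop.
4. Otherwise, intersect $K$ with all the sets $\{\ell_j\ge-s\}$, and intersect $K^\circ$ with all the sets $\{\ell_j\ge-s/2\}$.

An accepted cube with $\eta>\varepsilon$ is split into $2^d$ equal closed cubes. Each of them inherits $K_Z$ and is treated in turn. All records are kept.

**Theorem 3 (Identification of the dynamics)** *Assume (H1) and (H3). The procedure stops after at most $C\delta^{-d/2}$ probes. If $(x,w)$ and $(x',w')$ are consistent with all its records, and $(x+x')/2\in\overline O$, then*
$$\langle x-x',w-w'\rangle\le2L|x-x'|^2+C\delta . \tag{11}$$

The proof uses three lemmas.

**Lemma 2** *Let a probe at $y$, made while treating $Z$, have record $(p,g)$ and cut $\ell$. Let $x\in\overline O$, $|w|\le M$ and $e\in\mathbb R$ satisfy $\langle x-p,w-g\rangle\le2L|x-p|^2+e$. Then*
$$\ell(x)\ge\langle x-y,\ w+2\Lambda(z-y)\rangle-\Lambda|x-y|^2-e-s/4 .$$

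*Proof.* The assumption gives
$$\langle x-y,g-w\rangle\ge-2L|x-p|^2-e-2M\theta .$$
For a near probe, $2M\theta\le s/4$. For a far probe, (H3) bounds the additional terms of $\ell$:
$$-18M\langle x-y,\nu\rangle-16M\theta=-18M\langle x-p,\nu\rangle+2M\theta\ge-\frac{9M}\rho|x-p|^2+2M\theta .$$
Finally, $\theta\le|x-y|$, so $|x-p|\le2|x-y|$. Hence $(2L+9M/\rho)|x-p|^2\le\Lambda|x-y|^2$, and the claim follows in both cases. ∎

**Lemma 3** *Let $K$ be a polytope of positive volume, and let $S$ and $y_j$ be as in step 2. Let $\ell$ be affine, with $\ell(y_j)\le0$ for some $j$.*

*(a) We have $\operatorname{vol}K\le2^dd!\operatorname{vol}S$.*

*(b) If $\ell\ge-2s$ on $S$, then $\ell\le4(d+1)^2s$ on $K$.*

*(c) Otherwise, $\operatorname{vol}(K\cap\{\ell<-s\})\ge c_d\operatorname{vol}K$, where $c_d=(8d+8)^{-d}/d!$.*

*Proof.* Let $b_0,\dots,b_d$ be the barycentric coordinates of $x\in K$ with respect to $S$. Replacing $a_i$ by $x$ multiplies the volume of $S$ by $|b_i|$, so $|b_i|\le1$. Thus $K$ lies in the parallelepiped $\{a_0+\sum_{i\ge1}b_i(a_i-a_0):|b_i|\le1\}$. This proves (a).

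Suppose that $\ell\ge-m$ on $S$, with $m>0$. The barycentric coordinates of $y_j$ are at least $1/(2d+2)$, and $\ell(y_j)+m\le m$. Hence
$$0\le\ell(a_i)+m\le(2d+2)m\qquad\text{for all }i. \tag{12}$$
Taking $m=2s$ and using $|b_i|\le1$ proves (b).

For (c), take $m=-\min_S\ell>2s$, and let the minimum be attained at the vertex $a$. By (12), $\ell\le-m/2<-s$ on the simplex $a+(S-a)/(4d+4)$. Now apply (a). ∎

**Lemma 4** *The polytope $K$ has positive volume whenever step 2 is reached, and each cube is accepted or discarded within $C$ rounds.*

*Proof.* We argue by induction along the tree of cubes, so we may assume $\operatorname{vol}P>0$. We first show that there is a convex set $S^*\subset P$ such that
$$\operatorname{vol}S^*\ge\frac{\operatorname{vol}P}{4^dd!},\qquad \ell\ge-C_1s\ \text{ on }S^*\ \text{ for every cut }\ell\text{ made while treating }Z. \tag{13}$$
Here $C_1\ge1$ depends neither on $Z$ nor on $\delta$.

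For $Z=Z_0$, take $S^*=Z_0$. The cuts are bounded on $Z_0$ by a constant, and $s\ge\Lambda(\operatorname{diam}Z_0)^2$, so (13) holds.

Otherwise, let $z^*$ and $s^*$ be the center and tolerance of the parent of $Z$. Then $|z-z^*|=\eta$ and $s^*\le4s$. Let $S^*$ be the convex hull of the $d+1$ points probed in the parent's last round. It is a half-size copy of a maximal simplex of $P$, so Lemma 3(a) gives the volume bound.

Let $y^*$ be one of these points, with record $(p^*,g^*)$ and cut $\ell^*$. Since the parent was accepted, $\ell^*(y^*)\ge-2s^*$, so this probe was near. Together with Lemma 3(b), this gives
$$|y^*-p^*|\le\frac s{2M},\qquad \ell^*(x)=\langle x-y^*,g^*+2\Lambda(z^*-y^*)\rangle\le16(d+1)^2s\quad\text{for }x\in P. \tag{14}$$

Now let $\ell$ be the cut of a probe at $y\in P$ made while treating $Z$. Put
$$\Psi(x)=\ell(x)-\langle x-y,\ g^*+2\Lambda(z-y)\rangle+\Lambda|x-y|^2 .$$
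By Lemma 1, we may apply Lemma 2 to the pair $(p^*,g^*)$ with $e=\sigma$. This gives $\Psi(p^*)\ge-s/2$. On $Z_0$ we have $|\nabla\Psi|\le20M+2\Lambda\operatorname{diam}Z_0$. So (14) gives $\Psi(y^*)\ge-Cs$. Expanding the definition of $\Psi$ and using (14) again,
$$\begin{aligned}\ell(y^*)&=\Psi(y^*)-\ell^*(y)+\Lambda|y^*-y|^2+2\Lambda\langle y^*-y,z-z^*\rangle\\&\ge-Cs-16(d+1)^2s-\Lambda\eta^2\ \ge\ -C_1s .\end{aligned}$$
This holds at every vertex of $S^*$, which proves (13). The estimate does not use (13) for the parent, so $C_1$ does not grow with the depth.

Consider a round that starts with $K^\circ\ne\emptyset$. Choose $x^\circ\in K^\circ$ and put $\alpha=1/(2C_1)$. On the subset $(1-\alpha)x^\circ+\alpha S^*$ of $P$, all previous cuts made for $Z$ are at least $-s/2-\alpha C_1s=-s$. This subset therefore lies in $K$, and
$$\operatorname{vol}K\ge\frac{\alpha^d}{4^dd!}\operatorname{vol}P>0 .$$
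By Lemma 3(c), every execution of step 4 multiplies $\operatorname{vol}K$ by at most $1-c_d$. Since $K=P$ initially, the number of rounds is bounded by a constant. ∎

*Proof of Theorem 3.* Only cubes with $\eta>\varepsilon$ are split, so at most $C\varepsilon^{-d}$ cubes are treated. Each round uses $d+1$ probes. Lemma 4 gives the bound on the number of probes.

For (11), put
$$\bar x=\frac{x+x'}2,\qquad\bar w=\frac{w+w'}2,\qquad D=\frac14\Big[\langle x-x',w-w'\rangle-2L|x-x'|^2\Big].$$
We may assume $D\ge0$. For any record $(p,g)$, averaging the two inequalities (5) gives
$$\langle\bar x-p,\bar w-g\rangle\le2L|\bar x-p|^2+\sigma-D .$$

The point $\bar z=\bar x-\bar w/(2\Lambda)$ lies in $Z_0$. Let $Z$ be a treated cube containing $\bar z$. By Lemma 2 with $e=\sigma-D$, every cut made while treating $Z$ satisfies
$$\begin{aligned}\ell(\bar x)&\ge\Lambda|\bar x-y|^2+2\Lambda\langle\bar x-y,z-\bar z\rangle-\sigma+D-s/4\\&\ge-\Lambda\eta^2-\sigma+D-s/4\ =\ D-s/2 .\end{aligned}\tag{15}$$
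Suppose that $\bar x$ belongs to the polytope inherited by $Z$. By (15), it remains in both $K$ and $K^\circ$ in every round. So $Z$ is not discarded. By Lemma 4 it is accepted, and $\bar x\in K_Z$.

Start from $Z_0$, which contains $\bar x$, and follow children containing $\bar z$. We reach an accepted cube with $\eta\le\varepsilon$ and $\bar x\in K_Z$. Its tolerance is at most $C\delta$. For a cut of its last round, (15) and Lemma 3(b) give
$$D-s/2\le\ell(\bar x)\le4(d+1)^2s .$$
Hence $D\le C\delta$, which is (11). ∎

## 6 THE FINITE-DIFFERENCES LEARNING ALGORITHMS

The **direct algorithm** stores no model. Whenever it observes a segment with constant control $v$ in the cell of an interior node $\xi$, it updates $(\xi,v)$ by (6), using the observed $g$ and $\hat r$. The segment need not cross the whole cell, so the system is allowed to stick.

The **adaptive algorithm** collects all its experience first, and then estimates the data at each node. For each $v\in U$ it does the following.

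1. It runs the procedure of Section 5.
2. It probes each point of a maximal $\varepsilon$-separated subset of $\overline O$, and stores the mean reinforcement.
3. For each $\xi\in\Sigma^\delta$, it takes $\hat r(\xi,v)$ from a nearest point of this subset. It takes $g(\xi,v)$ to be the point of least norm in the polyhedron
$$\big\{w:\ \langle\xi-p,w-g\rangle\le2L|\xi-p|^2+\sigma\ \text{ for all records }(p,g)\text{ of step 1}\big\}.$$

It then performs sweeps of (6) with these data, without further interaction with the system.

**Theorem 4 (Convergence of the algorithms)** *Assume (H1) and (H2), and let $0<\delta\le1$.*

*(a) For the direct algorithm, with arbitrary observed segments, at any time after $k$ sweeps,*
$$\sup_{x\in O}|V_n^\delta(x)-V(x)|\le C\,\omega(\sqrt\delta)+\Big(1+\frac{\lambda\delta}{\sqrt d\,M}\Big)^{-k}\|V\|_\infty . \tag{16}$$

*(b) Assume also (H3), and that the learner knows $M$ and $L$ and can choose its starting points in $O$. Then the adaptive algorithm satisfies (16) and uses at most*
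$$C\,|U|\,\delta^{-d/2}$$
*trajectories in total, each of duration at most $\delta/(2M)$. In particular, with a budget of $N\ge C|U|$ trajectories, a suitable $\delta$ and enough sweeps give an error of at most $C\,\omega\big((|U|/N)^{1/d}\big)$.*

*Proof.* By Theorem 2, it suffices to show that the data are $A$-accurate for a constant $A$.

(a) A segment in the cell of $\xi$ is a segment near $\xi$. For $|x-\xi|\le2\varepsilon$ and $w\in F(x,v)$, Lemma 1 gives $\langle x-\xi,w-g\rangle\le8L\delta+\sigma$. Inequality (4) gives $|\hat r-r(\xi,v)|\le\sqrt d\,\omega(\varepsilon)$.

(b) By Lemma 1, the polyhedron contains $f(\xi,v)$. So $g(\xi,v)$ exists and has norm at most $M$, and the pair $(\xi,g(\xi,v))$ is consistent with all the records of step 1.

Let $|x-\xi|\le2\varepsilon$ and $w\in F(x,v)$. The pair $(x,w)$ is also consistent with these records. The midpoint of $x$ and $\xi$ lies in $O$, because $\operatorname{dist}(\xi,\partial O)>2\varepsilon$. Theorem 3 gives
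$$\langle x-\xi,w-g(\xi,v)\rangle\le(8L+C)\delta .$$
The subset of step 2 has a point within $\varepsilon$ of $\xi$, so (4) gives $|\hat r(\xi,v)-r(\xi,v)|\le(1+\sqrt d)\,\omega(\varepsilon)$.

Steps 1 and 2 each use at most $C\delta^{-d/2}$ probes per control. For the last claim, take $\delta=(C|U|/N)^{2/d}$. ∎

**Remark.** If every $(\xi,v)$ is updated infinitely often, part (a) gives the conclusion of [14, Theorem 3], with no continuity assumption on $f$ and no lower bound on the speed. The second term of (16) is at most $\omega(\sqrt\delta)$ as soon as
$$k\ge\Big(1+\frac{\sqrt d\,M}{\lambda\delta}\Big)\ln\frac{\|V\|_\infty}{\omega(\sqrt\delta)} .$$

We now show that the rate in part (b) cannot be improved, and that the choice of starting points matters. Fix $O,U,\gamma,M,L$ and a modulus $\omega$. The *worst-case error* of a learner with output $\hat V$ is the supremum of $\mathbb E\sup_O|\hat V-V|$ over all problems satisfying (H1) and (H2). In the next theorem the learner may be randomized, may know $r$ and $R$, and observes its trajectories completely.

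**Theorem 5 (Optimality of the exploration)**

*(a) A learner that uses at most $N\ge1$ trajectories, with adaptively chosen starting points, controls and durations, has worst-case error at least $c\,\omega(N^{-1/d})$. This holds even for $L$-Lipschitz dynamics.*

*(b) Let $d\ge2$ and $T>0$. There is $c>0$, depending also on $T$, such that the following holds for all sufficiently small $\delta$. Suppose that all trajectories last at most $T\delta$ and start in a set $\mathcal X$ fixed in advance. If $\mathcal X\subset\delta\mathbb Z^d$, or if $|\mathcal X|\le c\,\delta^{-(d-1)}$, then the worst-case error is at least $c\,\omega(\sqrt\delta)$, whatever the number of trajectories.*

*Proof.* In all our examples, $f$ does not depend on the control, vanishes near $\partial O$, and satisfies (H1) with one-sided constant at most $\min(L,\lambda/2)$. We take
$$R=0,\qquad r(x)=a\,\omega(\operatorname{dist}(x,E)),\qquad a=\min(1,\lambda/2),$$
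where $E$ is a closed set containing a neighborhood of $\partial O$. No trajectory exits, and $V$ vanishes near $\partial O$. By (2),
$$|V(x)-V(x')|\le a\int_0^\infty e^{-\lambda t}e^{\lambda t/2}\,\omega(|x-x'|)\,dt\le\omega(|x-x'|),$$
so (H2) holds.

(a) Choose $2N$ open balls $B_i=B(x_i,h)$ with disjoint closures in $O$, where $h=cN^{-1/d}\le1$. Let $E$ consist of their centers and the complement of their union. With $b=\min(M,L,\lambda/2)$, put
$$f_0=0,\qquad f_i(x)=b\,(h-|x-x_i|)^+e_1 .$$
Let $V_i$ be the corresponding VFs. Then $V_0(x_i)=0$. Under $f_i$, the trajectory from $x_i$ is $x_i+h(1-e^{-bt})e_1$. By concavity of $\omega$,
$$V_i(x_i)\ge a\,\omega(h)\int_0^\infty e^{-\lambda t}\min(1-e^{-bt},e^{-bt})\,dt=c\,\omega(h).$$

Run the learner on $f_0$. For some $i$, with probability at least $1/2$, no trajectory starts in $B_i$. On that event, with the same internal randomness, the observations and the output are identical under $f_0$ and $f_i$. The two expected errors therefore sum to at least $V_i(x_i)/2$. This proves (a).

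(b) Fix a ball $B(x_0,4\rho_0)\subset O$. For small $\delta$, there is a line parallel to $e_1$, through a point $x_*\in B(x_0,\rho_0)$, at distance at least $\delta/2$ from $\mathcal X$. If $\mathcal X\subset\delta\mathbb Z^d$, take a line with transverse coordinates in $\delta(\mathbb Z+\frac12)$. In the other case, note that the number of such lines meeting $B(x_0,\rho_0)$ is of order $\delta^{-(d-1)}$, and that each point of $\mathcal X$ excludes at most one of them.

Put $h=\delta/4$. Let $\Pi(x)$ be the projection of $x-x_*$ on the disk $\{y\in e_1^\perp:|y|\le h\}$. For $i\in\{0,1\}$, define
$$\phi_i(x)=-\frac{\Pi(x)}h+i\sqrt h\,\Big(1-\frac{|\Pi(x)|}h\Big)e_1 .$$
Then $|\phi_i|\le2$, and $\phi_0=\phi_1$ at distance at least $h$ from the line. Write $m=|\Pi(x)-\Pi(x')|$. Projection on a convex set satisfies $\langle x-x',\Pi(x)-\Pi(x')\rangle\ge m^2$. Hence
$$\langle x-x',\phi_i(x)-\phi_i(x')\rangle\le-\frac{m^2}h+\frac{m\,|x-x'|}{\sqrt h}\le\frac14|x-x'|^2 .$$

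Let $\chi$ be a $(1/\rho_0)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(x_*,\rho_0)$ and to $0$ outside $B(x_*,2\rho_0)$. The dynamics $f_i=b\chi\phi_i$ have speed at most $2b$ and one-sided constant at most $b(1/4+2/\rho_0)$. Choose $b>0$, independent of $\delta$, small enough to meet the requirements at the start of the proof, and such that $8bT<1$ and $b\le\rho_0/2$.

Each observed trajectory moves by less than $\delta/4$, so it stays at distance greater than $h$ from the line. The observations under $f_0$ and $f_1$ are thus identical.

Take $E=\{x_*\}\cup(\mathbb R^d\setminus B(x_*,\rho_0))$. Under $f_0$, the point $x_*$ is stationary and $V_0(x_*)=0$. Under $f_1$, its trajectory is $x_*+b\sqrt h\,t\,e_1$ for $t\le1$. Since $r\ge0$,
$$V_1(x_*)\ge a\int_0^1e^{-\lambda t}\omega(b\sqrt h\,t)\,dt\ge c\,\omega(\sqrt\delta).$$
One of the two expected errors is at least half of this. ∎

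**Remark.** For a fixed control set and a domain satisfying (H3), Theorems 4(b) and 5(a) show that the minimax error with $N$ trajectories has exact order $\omega(N^{-1/d})$.

If $\omega$ is linear, an accuracy $\alpha$ therefore takes $\Theta(\alpha^{-d})$ trajectories, and durations $O(\alpha^2)$ suffice. For $d\ge2$, Theorem 5(b) shows that probing a regular grid, for times of the order of its step, requires at least of order $\alpha^{-2d}$ nodes. With durations $O(\alpha^2)$, any set of starting points fixed in advance requires at least of order $\alpha^{-2(d-1)}$ points. This is polynomially more than $\alpha^{-d}$ when $d\ge3$.

## 7 CONCLUSION

Finite-difference RL extends to bounded one-sided Lipschitz dynamics when the running reinforcement is uniformly continuous and the VF is continuous up to the boundary. On smooth or convex domains, with chosen starting points, the number of trajectories needed is of the order of the square root of the number of cells, and the resulting rate is optimal. Adaptive refinement was suggested in [14] as future work. Here it is applied to the exploration, in a variable that combines state and velocity.

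The saving concerns experience only. The sweeps still run over about $\delta^{-d}$ nodes, and the constants grow quickly with $d$. We have not treated noisy observations, or problems in which $V$ does not attain the boundary data; for Lipschitz dynamics, convergence on compact subsets of $O$ is studied in [15]. It remains to be seen whether the same rate can be reached along a single trajectory under a controllability assumption.

## References

[1] E. Bayraktar and A. D. Kara. Approximate Q-learning for controlled diffusion processes and its near optimality. arXiv:2203.07499, 2022.

[2] D. P. Bertsekas. Distributed dynamic programming. *IEEE Transactions on Automatic Control*, 27:610–616, 1982.

[3] N. Cho and Y. Kim. Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: a viscosity approach. arXiv:2604.10191, 2026.

[4] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, 43:1–19, 1984.

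[5] K. Deimling. *Multivalued Differential Equations.* De Gruyter, 1992.

[6] F. Delarue, F. Lagoutière and N. Vauchelet. Convergence order of upwind type schemes for transport equations with discontinuous coefficients. arXiv:1602.05746, 2016.

[7] T. Donchev and E. Farkhi. Stability and Euler approximation of one-sided Lipschitz differential inclusions. *SIAM Journal on Control and Optimization*, 36:780–796, 1998.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[9] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

[10] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[11] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, 1992.

[12] H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research*, 10:515–522, 1985.

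[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[14] R. Munos. *Using Finite Differences methods for approximating the value function of continuous Reinforcement Learning problems.*

[15] R. Munos. A study of reinforcement learning in the continuous case by the means of viscosity solutions. *Machine Learning*, 40:265–299, 2000.

[16] R. Munos and A. Moore. Barycentric interpolators for continuous space and time reinforcement learning. *Advances in Neural Information Processing Systems*, 11, 1998.

[17] D. Murari, E. Jansson, C. Budd and C.-B. Schönlieb. Learning piecewise-smooth dynamical systems. arXiv:2608.19785, 2026.

[18] A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.
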